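\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\qed}{\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{D}_{KL}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\bar\beta}

\begin{document}

\title{Regret Tails in Adaptive Control of Nonperishable Inventory -- Lower Bounds and Newsvendor-based Policies That Attain Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm stocks a discrete item whose demand distribution is unknown. For the policy that targets the empirical newsvendor quantile, Katehakis, Yang, and Zhou showed that carrying items over leaves the growth of expected regret essentially unchanged. We prove that no policy extends this conclusion from the mean of regret to its tail, and we determine what can be achieved instead. Under bounded demand and perishable items, the best worst-case chance of regret $x$ over $T$ periods is sub-Gaussian on the scale $\sqrt T$. Nonperishability adds the term $(\Theta(k/x))^k$, where $k$ is the number of periods of steady demand that the policy may forgo. In particular, every learning policy that does not know $T$ has a polynomial worst-case tail. At a fixed distribution with bounded support, we find the exact optimal exponential rate. Under geometric, negative binomial, or Poisson demand, no learning policy has an exponential tail, and we find the optimal stretched-exponential rates along with their constants.

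\vspace*{3mm}\noindent{\bf Keywords: }Inventory Control; Newsvendor; Nonperishable Items; Regret Tail; Lower Bound; Large Deviation
\end{abstract}

\newpage

\section{Introduction}

A firm that learns demand while serving it will sometimes be misled by its early observations. When items perish, the resulting loss ends as soon as the estimate is corrected. When they do not, the firm keeps paying until the excess stock is sold. Expected regret can hide this difference, since a long-lasting mistake may also be a rare one. A firm that launches a product only once has reason to ask how likely a large regret is.

Most studies of the problem concern the mean. Huh and Rusmevichientong \cite{HR09} analyzed gradient-based policies, and Besbes and Muharremoglu \cite{BM13} obtained upper and lower bounds for the repeated newsvendor problem. Katehakis, Yang, and Zhou \cite{KYZ15} treated discrete nonperishable items under the policy that targets the empirical critical quantile. They bounded its expected regret by a constant under a separation condition, and by a $T^{1/2+\epsilon}$-sized term uniformly over all distributions on a bounded support. Notably, the second bound allows demand to be arbitrarily slow. Their later article \cite{KYZ20} added pricing. For the single-period problem, Besbes and Mouchtaki \cite{BM23} gave an exact worst-case analysis, Chen and Ma \cite{CM24} unified expectation and high-probability bounds, and Besbes and Rieger \cite{BR26} studied a risk-averse criterion.

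High-probability guarantees with carry-over were derived by Hihat et al.\ \cite{H23} and sharpened by Pineci and Xu \cite{PX26}. Both works allow adversarial demand, but assume that the chance of positive demand is bounded away from zero. The former also pointed out that an adversary can otherwise force linear regret by letting demand vanish. The distribution of regret is better understood for bandits. Salomon and Audibert \cite{SA11} showed that knowing the horizon matters for concentration, Fan and Glynn \cite{FG21} found that optimized algorithms have heavy regret tails, and Simchi-Levi, Zheng, and Zhu \cite{SZZ23} characterized the trade-off between mean and tail. There, the heavy tail arises because an abandoned arm yields no information.

We ask the same questions in the model of \cite{KYZ15}, where demand is independent over time and fully observed. The analysis in that paper rests on large-deviation bounds for the empirical distribution, so one might expect regret to inherit them. It does when items perish. We show that the irreversibility of orders alone destroys this property, whatever the policy. We are not aware of earlier lower bounds on regret tails for this model.

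Three cases are treated, each with a lower bound and a matching policy. In the first, the distribution is fixed and has bounded support. The best exponential decay rate is then the smaller of a statistical rate and a dead-stock rate, and one policy attains it at every distribution. The policy of \cite{KYZ15} can fall short of it. In the second case, the bound must hold uniformly over all distributions on a bounded support. A policy that forgoes at most $k$ periods of steady demand must then suffer linear regret with a chance of order $T^{-k}$ or more. For the policy of \cite{KYZ15}, the $p$-norm of regret grows like $T^{1/2}$ when $p\leq 2$ and like $T^{1-1/p}$ when $p>2$.

In the third case, we remove the maximum demand level, a step called for at the end of \cite{KYZ15}. Exponential tails then become impossible even at a single Poisson distribution. The optimal rate is attained by capping the target at a fixed fraction of cumulative demand. This part involves the area under a depleting inventory path. Its square-root scale and its time-varying exponential tilt are familiar from work on random walk excursions by Duffy and Meyn \cite{DM14} and Perfilev and Wachtel \cite{PW17}. We prove the estimates we need directly.

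Section~\ref{setup} sets up the problem. Sections~\ref{fixed}, \ref{universal}, and~\ref{unbounded} take the three cases in turn, and Section~\ref{conclusions} lists what is left open.

\section{Problem and Policies}\label{setup}

Demands $D_1,D_2,\ldots$ are independent draws from a distribution $f$ on $\{0,1,\ldots\}$ with cdf $F_f$ and finite mean $\mu$. Write $S_n=D_1+\cdots+D_n$. Given a positive integer $\bar d$, let $\Delta$ be the set of distributions on $\{0,1,\ldots,\bar d\}$. The point mass at $M$ is denoted by $e_M$.

Let $h>0$ be the holding cost rate and $b>0$ the backlogging or lost sales cost rate. Put $\beta=b/(h+b)$ and $\bb=1-\beta$. The one-period cost $Q_f(y)=\EE_f[h(y-D_1)^++b(D_1-y)^+]$ has increments $Q_f(y+1)-Q_f(y)=(h+b)(F_f(y)-\beta)$. It is therefore convex, with its minimum $Q_f^*$ reached at $y_f^*=\min\{d\,|\,F_f(d)\geq\beta\}$.

Say that level $y$ {\em errs at} $d$ if either $F_f(d)>\beta$ and $y>d$, or $F_f(d)<\beta$ and $y\leq d$. Summing the increments gives
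\begin{equation}\label{layers}
G_f(y)\equiv Q_f(y)-Q_f^*=(h+b)\sum_{d\geq 0}|F_f(d)-\beta|\cdot{\bf 1}(y\mbox{ errs at }d).
\end{equation}
From this and $Q_f(y)\geq h(y-\mu)$, we have
\begin{equation}\label{linear}
hy-h\mu-Q_f^*\leq G_f(y)\leq hy+by_f^*\cdot{\bf 1}(y<y_f^*).
\end{equation}

A policy $\y=(y_1,y_2,\ldots)$ picks each order-up-to level $y_t\in\{0,1,\ldots\}$ as a function of $D_1,\ldots,D_{t-1}$ and an independent random seed. Nonperishability is the requirement
\begin{equation}\label{carry}
y_t\geq y_{t-1}-D_{t-1}.
\end{equation}
The {\em perishable problem} is the one without~(\ref{carry}). A policy is {\em horizon-free} when the same rule serves for all $T$, and this is assumed unless we say otherwise. For $T\leq\infty$, define the pathwise regret and its mean by
\begin{equation}
X_f^T(\y)\equiv\sum_{t=1}^T G_f(y_t),\qquad R_f^T(\y)\equiv\EE_f[X_f^T(\y)].
\end{equation}
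The mean $R_f^T(\y)$ is the criterion of \cite{KYZ15}. Our object is $\PP_f[X_f^T(\y)\geq x]$. Like the pseudo-regret used for bandits, $X_f^T(\y)$ leaves out the cost fluctuations that a fully informed firm would also face.

Our policies follow targets $z_t$ as closely as~(\ref{carry}) permits. That is, $y_1=z_1$ and $y_t=z_t\vee(y_{t-1}-D_{t-1})$, so that
\begin{equation}\label{maxform}
y_t=\max_{0\leq n<t}\,\{z_{n+1}-(S_{t-1}-S_n)\}.
\end{equation}
Let $N_n(d)$ count the demands above $d$ among the first $n$. The empirical $\beta$-quantile $\hat y_{n+1}$ is determined by
\begin{equation}\label{quantile}
\hat y_{n+1}>d\quad\Longleftrightarrow\quad N_n(d)>\bb n,\qquad d=0,1,\ldots,
\end{equation}
which gives $\hat y_1=0$. The newsvendor-based policy $\y^{\rm nv}$ of \cite{KYZ15} uses $z_t=\hat y_t$. Its counterpart for the perishable problem is $\hat\y=(\hat y_1,\hat y_2,\ldots)$.

We record the standard tools to be used. Call the first $n$ demands {\em misleading at} $d$ if either $F_f(d)>\beta$ and $N_n(d)\geq\bb n$, or $F_f(d)<\beta$ and $N_n(d)\leq\bb n$. They are misleading whenever $\hat y_{n+1}$ errs at $d$. Let $\KL$ be relative entropy, with numbers in $[0,1]$ standing for Bernoulli distributions. For real $m>0$,
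\begin{equation}\label{chernoff}
\PP_f[\mbox{the first $n$ demands are misleading at $d$ for some }n\geq m]\leq e^{-m\KL(\beta\|F_f(d))}.
\end{equation}
This is trivial when $F_f(d)\in\{0,1\}$. Otherwise, consider the likelihood ratio of the indicators ${\bf 1}(D_s>d)$ under success chance $\bb$ against the true one. It is a nonnegative mean-one martingale and is at least $e^{n\KL(\beta\|F_f(d))}$ on a misleading sample, so the maximal inequality applies. By Pinsker's inequality, $\KL(\beta\|F_f(d))\geq 2(F_f(d)-\beta)^2$.

Finally, for probability measures $P,P'$ and any event $B$,
\begin{equation}\label{info}
P'[B]\cdot\ln\frac1{P[B]}\leq\KL(P'\|P)+\ln 2,\qquad P[B]+P'[B^c]\geq\frac12e^{-\KL(P'\|P)}.
\end{equation}
The first inequality follows from data processing. The second is due to Bretagnolle and Huber; see Lattimore and Szepesv\'ari \cite{LS20}, Theorem 14.2.

\section{Separation-affected Tail Bound}\label{fixed}

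Theorem 1 of \cite{KYZ15} bounds the mean of $X_f^\infty(\y^{\rm nv})$ through the separation between $F_f$ and $\beta$. We ask how fast the tail of total regret can decay at a fixed $f\in\Delta$. For any $y$ with $G_f(y)>0$, let
\begin{equation}
\kappa_f(y)\equiv\left\{\begin{array}{ll}\KL(\beta\|F_f(y-1)),&\mbox{when }y>y_f^*,\\ \KL(\beta\|F_f(y)),&\mbox{when }y<y_f^*.\end{array}\right.
\end{equation}
With $M_f$ the largest point in the support of $f$, define
\begin{equation}
\theta_f^1\equiv\inf_{y:\,G_f(y)>0}\frac{\kappa_f(y)}{G_f(y)},\qquad\theta_f^2\equiv\frac{\ln(1/f(0))}{G_f(M_f)},\qquad\theta_f\equiv\theta_f^1\wedge\theta_f^2,
\end{equation}
where $\theta_f^2=\infty$ if $f(0)=0$ or $G_f(M_f)=0$. All three rates lie in $(0,\infty]$. The first prices a stretch of demand that keeps the firm mistaken. The second prices a stretch without demand that begins when the shelf is full.

Call $\y$ {\em consistent} if $R_g^T(\y)=o(T)$ for every $g\in\Delta$. Such a policy is exposed to both kinds of stretch.

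\begin{proposition}\label{fixed-low}
For any consistent $\y$ and any $f\in\Delta$,
\[\liminf_{x\to\infty}\frac1x\ln\PP_f[X_f^\infty(\y)\geq x]\geq-\theta_f.\]
In the perishable problem, the same holds with $\theta_f^1$ in place of $\theta_f$.
\end{proposition}

Appendix~\ref{appA} contains the proofs for this section. The policy $\y^{\rm nv}$ does not always reach this rate, because it remembers a misleading stretch long after the stretch has ended. For example, take $h=b=1$ and $(f(1),f(2),f(3))=(0.7,0.05,0.25)$. We check in the appendix that its rate is then at most $(27/29)\cdot\theta_f$.

We therefore use a policy $\y^{{\rm cyc},r}$ that forgets, where $r$ is a positive integer. It runs in cycles $j=1,2,\ldots$, and its target throughout cycle $j$ is $q_{j-1}$, with $q_0=0$. The cycle opens with a possibly empty {\em clearance phase}, made up of the periods in which $y_t>q_{j-1}$. A {\em sampling phase} of $j^r$ periods follows. The next target $q_j$ is the empirical $\beta$-quantile of the demands in that sampling phase alone. Clearance data are discarded so that one run of zeros cannot both prolong a clearance and spoil the next target.

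\begin{proposition}\label{fixed-up}
For any $f\in\Delta$ and $\theta\in(0,\theta_f)$, we have $\EE_f[\exp(\theta X_f^\infty(\y^{{\rm cyc},r}))]<\infty$. Also,
\[\sup_{f\in\Delta}R_f^T(\y^{{\rm cyc},r})=O(T^{1/2+1/(2r+2)}).\]
In the perishable problem, where clearance phases are omitted, both claims hold with $\theta_f^1$ in place of $\theta_f$.
\end{proposition}

By Markov's inequality, the two propositions together identify the optimal rate.

\begin{theorem}\label{thm-fixed}
The policy $\y^{{\rm cyc},r}$ is consistent, and for every $f\in\Delta$,
\[\lim_{x\to\infty}\frac1x\ln\PP_f[X_f^\infty(\y^{{\rm cyc},r})\geq x]=-(\theta_f^1\wedge\theta_f^2).\]
No consistent policy has a faster rate at any $f\in\Delta$. In the perishable problem, the optimal rate is $\theta_f^1$.
\end{theorem}

With $r$ large, the optimal rate comes together with the $T^{1/2+\epsilon}$ guarantee of \cite{KYZ15}. The two rates can be far apart. When $h=b=5$ and demand is Bernoulli with mean $0.01$, we have $\theta_f^1\approx0.33$ and $\theta_f^2\approx0.002$. As the mean tends to zero, $\theta_f^1$ tends to infinity while $\theta_f^2$ tends to zero. Thus slow-moving items are easy to learn about, yet have the heaviest tails. This observation drives the next bound.

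\section{Universal Tail Bound}\label{universal}

We now look for the best bound valid over all of $\Delta$, as in Theorem 2 of \cite{KYZ15}. A policy can protect itself against slow-moving demand by delaying its first order, but it pays $b$ for each period of delay when demand is steady at one unit. Define
\begin{equation}
\pi_k(\y)\equiv\PP_{e_1}[y_t\geq1\mbox{ for some }t\leq k+1].
\end{equation}

\begin{proposition}\label{univ-low}
Let $k$ be a positive integer and suppose
\begin{equation}\label{range}
hk\leq x\leq(h\wedge b)\cdot T/4.
\end{equation}
Any policy $\y$, even one that depends on $T$ and $x$, satisfies
\[\sup_{f\in\Delta}\PP_f[X_f^T(\y)\geq x]\geq\max\left\{\frac14\exp\Big(-\frac{32x^2}{hbT}\Big),\ \pi_k(\y)\cdot\Big(\frac{\bb hk}{2e^2x}\Big)^k\right\}.\]
Moreover, $R_{e_1}^T(\y)\leq kb$ implies $\pi_k(\y)\geq1/(k+1)$.
\end{proposition}

Proofs for this section are given in Appendix~\ref{appB}. The first term is the usual two-point bound and holds in the perishable problem too. The second comes from Bernoulli demand with mean of order $k/x$, which imitates $e_1$ until the firm orders and then stays at zero. That distribution is well separated from $\beta$.

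To match the bound, let $\y^{{\rm conf},k}$ stock a level only after $k$ demands have confirmed it. Its target $z_{n+1}$ is the smaller of $\hat y_{n+1}$ and the $k$th largest of $D_1,\ldots,D_n$, the latter being 0 when $n<k$. Equivalently,
\begin{equation}\label{conf}
z_{n+1}>d\quad\Longleftrightarrow\quad N_n(d)>\bb n\ \mbox{ and }\ N_n(d)\geq k.
\end{equation}
Note that $R_{e_1}^\infty(\y^{{\rm conf},k})=kb$ and $\y^{{\rm conf},1}=\y^{\rm nv}$.

\begin{proposition}\label{univ-up}
There are positive constants $c$ and $C$, depending only on $h$, $b$, and $\bar d$, so that for all $k$, $T$, and $x>0$,
\[\sup_{f\in\Delta}\PP_f[X_f^T(\y^{{\rm conf},k})\geq x]\leq Ce^{-cx^2/T}+\Big(\frac{Ck}x\Big)^k.\]
In the perishable problem, $\sup_{f\in\Delta}\PP_f[X_f^T(\hat\y)\geq x]\leq Ce^{-cx^2/T}$.
\end{proposition}

The proof handles each term of~(\ref{layers}) separately. Suppose demand exceeds $d$ with a small chance $p$. The expected number of periods in which the target exceeds $d$ is then of order $p^k$, while the chance for the resulting stock to survive $m$ periods decays exponentially in $pm$. Maximizing the product over $p$ yields the second term.

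Let $\Psi(T,x,k)$ be the infimum of $\sup_{f\in\Delta}\PP_f[X_f^T(\y)\geq x]$ over all policies, horizon-free or not, that satisfy $R_{e_1}^T(\y)\leq kb$.

\begin{theorem}\label{thm-univ}
There are positive constants $c$ and $C$, depending only on $h$, $b$, and $\bar d$, so that throughout the range~(\ref{range}),
\[ce^{-Cx^2/T}+\Big(\frac{ck}x\Big)^k\leq\Psi(T,x,k)\leq Ce^{-cx^2/T}+\Big(\frac{Ck}x\Big)^k.\]
Furthermore, for any horizon-free $\y$ with $R_{e_1}^T(\y)=o(T)$, there are $k$ and $c'>0$ so that
\[\sup_{f\in\Delta}\PP_f[X_f^T(\y)\geq x]\geq c'x^{-k}\]
for all $T$ and $x$ satisfying~(\ref{range}).
\end{theorem}

The theorem has three consequences. First, no horizon-free policy can guarantee, for all $f\in\Delta$, $T$, and $\eta$, a regret of $\sqrt T\cdot{\rm polylog}(T/\eta)$ with probability $1-\eta$. The guarantee must fail when $\eta$ is a suitable negative power of $T$. In the perishable problem, $\hat\y$ provides such a guarantee.

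Second, fix $k$ and $p\geq1$. Integrating Proposition~\ref{univ-up} up to $(h+b)\bar dT$, and applying the lower bound at $x=\sqrt T$ and $x=(h\wedge b)T/4$, we get
\begin{equation}\label{moments}
\sup_{f\in\Delta}\big(\EE_f[X_f^T(\y^{{\rm conf},k})^p]\big)^{1/p}=\Theta\big(T^{(1/2)\vee(1-k/p)}\big).
\end{equation}
No policy with $R_{e_1}^T(\y)\leq kb$ achieves a smaller order. At $k=1$, this says that the universal bound of \cite{KYZ15} holds without its $\epsilon$, extends to the second moment, and fails for every higher moment.

Third, knowing $T$ is only a partial remedy. Worst-case expected regret of order $\sqrt T$ allows $k$ to be of order $\sqrt T$ and no larger. The sub-Gaussian tail can then be kept up to $x$ of order $T^{3/4}\sqrt{\ln T}$, and not beyond. The smallest worst-case chance of regret $(h\wedge b)T/4$ is $\exp(-\Theta(\sqrt T\ln T))$, against $\exp(-\Theta(T))$ for perishable items.

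\section{Tail Bound without a Maximum Demand}\label{unbounded}

The distributions behind Theorem~\ref{thm-univ} vary with $x$. Once $\bar d$ is removed, a single distribution suffices to rule out exponential decay. Suppose $f$ has unbounded support and $f(0)>0$, and suppose $R_{e_M}^T(\y)=o(T)$ for every $M$. The dead-stock argument for Proposition~\ref{fixed-low} applies to every large $M$ in the support; see~(\ref{dead}). Since $G_f(M)\to\infty$,
\begin{equation}
\lim_{x\to\infty}\frac1x\ln\PP_f[X_f^\infty(\y)\geq x]=0.
\end{equation}
We determine the true rate for two types of demand:

\medskip
\indent Type E: $-\ln f(d)/d\to a\in(0,\infty)$, as for geometric and negative binomial demand;

\indent Type P: $f$ is Poisson with mean $\mu>0$.
\medskip

The answer again depends on how much steady demand a policy is prepared to forgo. We measure this by its {\em start-up ratio}
\begin{equation}
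\rho(\y)\equiv\limsup_{M\to\infty}\frac{R_{e_M}^\infty(\y)}{bM}.
\end{equation}
Because $y_1$ is chosen before any demand is seen, $\rho(\y)\geq1$, with equality for $\y^{\rm nv}$. For real $w\geq1$, let $\y^{{\rm ramp},w}$ be the policy with targets
\begin{equation}\label{ramp}
z_{n+1}=\hat y_{n+1}\wedge\lceil S_n/w\rceil.
\end{equation}
Then $\y^{{\rm ramp},1}=\y^{\rm nv}$. Under $e_M$, the policy has $y_{j+1}=M\wedge\lceil jM/w\rceil$, and hence
\begin{equation}
\rho(\y^{{\rm ramp},w})=\phi(w)\equiv\sum_{j\geq0}\Big(1-\frac jw\Big)^+.
\end{equation}
The function $\phi$ increases strictly and continuously from 1 to $\infty$, and equals $(w+1)/2$ at integers. So every finite start-up ratio corresponds to exactly one $w$.

Let $\Lambda(u)=-\ln\EE_f[e^{-uD_1}]$ and $K(\lambda)=\int_0^\lambda\Lambda(u)\,du$. The rate function is
\begin{equation}
I_w(x)\equiv\left\{\begin{array}{ll}2\sqrt{K(aw)\cdot x/h},&\mbox{for type E},\\[1mm] \sqrt{2w\mu\cdot x\ln x/h},&\mbox{for type P}.\end{array}\right.
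\end{equation}

\begin{proposition}\label{unb-low}
Let $f$ be of type E or P. Any policy with $\rho(\y)\leq\phi(w)$ satisfies
\[\limsup_{x\to\infty}\frac{\ln\PP_f[X_f^\infty(\y)\geq x]}{I_w(x)}\geq-1\qquad\mbox{and}\qquad\liminf_{x\to\infty}\frac{\ln\PP_f[X_f^\infty(\y)\geq x]}{I_{w^2}(x)}\geq-1.\]
For $\y=\y^{{\rm ramp},w}$, the first inequality holds with $\liminf$ as well.
\end{proposition}

We prove this section's propositions in Appendix~\ref{appC}. A bound on the start-up ratio forces the policy to stock up after a few large demands. The stock must then be sold off, at a holding cost at least quadratic in its size. The rate balances the chance of the initial spike against the chance of an unusually slow sell-off.

\begin{proposition}\label{unb-up}
Let $f$ be of type E or P. Then
\[\limsup_{x\to\infty}\frac{\ln\PP_f[X_f^\infty(\y^{{\rm ramp},w})\geq x]}{I_w(x)}\leq-1.\]
In the perishable problem, $\PP_f[X_f^\infty(\hat\y)\geq x]$ decays exponentially in $x$.
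\end{proposition}

The main work is to show that only a bounded number of early orders matter on this scale. Combining the two propositions gives our last result.

\begin{theorem}\label{thm-unb}
Let $f$ be of type E or P, and let $w\geq1$. As $x\to\infty$,
\[\PP_f[X_f^\infty(\y^{{\rm ramp},w})\geq x]=\exp(-(1+o(1))\cdot I_w(x)).\]
For any $\epsilon>0$, no policy with the same or a smaller start-up ratio has a tail below $\exp(-(1+\epsilon)\cdot I_w(x))$ for all large $x$.
\end{theorem}

Under Poisson demand, for instance, carry-over turns the exponential tail of $\hat\y$ into the tail $\exp(-(1+o(1))\sqrt{2\mu x\ln x/h})$ of $\y^{\rm nv}$. A larger finite start-up ratio improves the constant but never the order.

The form of the cap matters. The policies $\y^{{\rm conf},k}$ and $\y^{{\rm ramp},2k-1}$ both have start-up ratio $k$. The former has rate at most $I_k$, as noted after the proof of Proposition~\ref{unb-low}, whereas the latter reaches $I_{2k-1}$. The ramp also preserves the universal bound on the mean. Its targets, and by~(\ref{maxform}) its levels, lie between those of $\y^{{\rm conf},\lceil w\rceil}$ and $\y^{\rm nv}$. So the convexity of $G_f$ and~(\ref{moments}) give $\sup_{f\in\Delta}R_f^T(\y^{{\rm ramp},w})=O(\sqrt T)$.

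\section{Concluding Remarks}\label{conclusions}

Nonperishability does not change the order of the worst expected regret, but it changes the tail of regret in each of the three cases we examined. Several gaps remain. The constants in Theorem~\ref{thm-univ} are not matched, and we have not optimized their dependence on $\bar d$ and $\beta$. For $w>1$, the sharp lower bound of Theorem~\ref{thm-unb} on arbitrary policies is proved along a sequence of thresholds, and the bound valid at all large thresholds has a weaker constant. Also, the three theorems use three different policies. Whether one policy can be optimal in all three senses is open.

\newpage
\noindent{\bf\Large Appendices}
\appendix
\numberwithin{equation}{section}

\medskip\noindent We write $X^T$, $G$, $F$, and $y^*$ when the policy and the distribution are clear.

\section{Proofs of Section~\ref{fixed}}\label{appA}

\noindent{\bf Proof of Proposition~\ref{fixed-low}: }We obtain $\theta_f^1$ by a change of measure in the manner of Lai and Robbins \cite{LR85}. Fix $y$ with $G_f(y)>0$ and $\kappa_f(y)<\infty$. Let $d=y-1$ if $y>y_f^*$ and $d=y$ otherwise, so that $0<F_f(d)<1$. Pick $\beta'\in(0,1)$ with $\beta$ strictly between $\beta'$ and $F_f(d)$. Rescale $f$ on $\{0,\ldots,d\}$ and on its complement to get $g\in\Delta$ with $F_g(d)=\beta'$. Then $\KL(g\|f)=\KL(\beta'\|F_f(d))$.

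Every level errs at $d$ under exactly one of $f$ and $g$. A level that errs under $f$ has $G_f$ at least $G_f(y)$, by convexity. A level that errs under $g$ has $G_g$ at least $(h+b)|\beta'-\beta|$. For $\epsilon\in(0,1)$, let $B_n$ be the event that at least $(1-\epsilon)n$ of $y_1,\ldots,y_n$ err at $d$ under $f$. Consistency at $g$ and Markov's inequality give $\PP_g[B_n]\to1$. So by~(\ref{info}),
\[\ln\PP_f[B_n]\geq-(1+o(1))\cdot n\KL(\beta'\|F_f(d)).\]
On $B_n$, we have $X_f^\infty\geq(1-\epsilon)nG_f(y)$. Take $n=\lceil x/((1-\epsilon)G_f(y))\rceil$, and let $x\to\infty$, then $\epsilon\to0$ and $\beta'\to\beta$. The limit inferior is at least $-\kappa_f(y)/G_f(y)$, and hence at least $-\theta_f^1$. We have not used~(\ref{carry}).

Next suppose $f(0)>0$, and take any $M>y_f^*$ with $f(M)>0$ and $G_f(M)>0$. Under $e_M$, a period with $y_t<M$ costs at least $b$. Since $R_{e_M}^T(\y)=o(T)$, there is a $j$ with $\pi\equiv\PP_{e_M}[y_{j+1}\geq M]>0$. Under $f$, let the first $j$ demands equal $M$ and the next $\lceil x/G_f(M)\rceil$ demands equal 0. By~(\ref{carry}), a level of $M$ or more persists through the zeros. Therefore,
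\begin{equation}\label{dead}
\PP_f[X_f^\infty\geq x]\geq\pi\cdot f(M)^j\cdot f(0)^{\lceil x/G_f(M)\rceil}.
\end{equation}
When $\theta_f^2<\infty$, the choice $M=M_f$ gives the bound $-\theta_f^2$.\qed

\noindent{\bf Verification of the Example: }Here $y^*=1$, $G(2)=0.4$, and $G(3)=0.9$. The finite values of $\kappa_f$ are $\kappa_f(2)=-\frac12\ln0.84$ and $\kappa_f(3)=-\frac12\ln0.75$. As $f(0)=0$, we get $\theta_f=\kappa_f(3)/0.9$.

Build $g$ as above for $y=3$, so that $F_g(2)=\beta'<1/2$ and $F_g(1)<7/15$. Draw the first $n$ demands from $g$ and the rest from $f$. By the law of large numbers, the following holds with probability tending to 1. The target is 3 in all but $\epsilon n$ of the first $n$ periods. It is at least 2 in the next $\lfloor n/6\rfloor$ periods, because $7/15+0.7s\leq(1+s)/2$ for $0\leq s\leq1/6$. Regret is then at least $(29/30-\epsilon)n$ for large $n$. Applying~(\ref{info}) as before bounds the rate by $\kappa_f(3)\cdot30/29=(27/29)\cdot\theta_f$.\qed

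\noindent{\bf Proof of Proposition~\ref{fixed-up}: }Regret is zero when $f=e_0$, so assume $\gamma\equiv1-f(0)>0$. Every clearance phase then ends almost surely. The phase to which a period belongs is known before its demand is drawn. We may thus feed each phase from its own independent stream of demands without changing the law of the process. The $q_j$ are then independent and at most $M_f$. By~(\ref{chernoff}),
\begin{equation}\label{qtail}
\PP_f[q_j=y]\leq\exp(-j^r\kappa_f(y))\qquad\mbox{whenever }G(y)>0.
\end{equation}

We claim that $\theta G(y)<\ln(1/f(0))$ for all $y\leq M_f$. For $y\geq y^*$, this follows from $G(y)\leq G(M_f)$, $\theta<\theta_f^2$, and $f(0)<1$. For $y<y^*$, we have $F(y)<\beta$, and so
\[\theta G(y)<\KL(\beta\|F(y))\leq\ln(1/F(y))\leq\ln(1/f(0)).\]
Let $\Gamma$ be geometric on $\{1,2,\ldots\}$ with success chance $\gamma$. By the claim,
\[B\equiv\prod_{y=0}^{M_f}\EE[e^{\theta G(y)\Gamma}]<\infty.\]

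The clearance phase of cycle $j+1$ moves down through levels in $(q_j,q_{j-1}]$, and leaves each level it visits at the first positive demand. Condition on all the sampling streams. The regrets of different clearance phases are then independent, and each has exponential moment at most $B$ at $\theta$. By convexity, the clearance regret of cycle $j+1$ is zero unless $G(q_{j-1})>0$ or $G(q_j)>0$. Using~(\ref{qtail}), we get
\begin{align*}
\EE_f[e^{\theta X^\infty}]&\leq Be^{\theta G(0)}\prod_{j\geq1}\EE_f\big[B^{2\cdot{\bf 1}(G(q_j)>0)}e^{\theta(j+1)^rG(q_j)}\big]\\
&\leq Be^{\theta G(0)}\prod_{j\geq1}\Big(1+B^2\sum_{y\leq M_f:\,G(y)>0}e^{\theta(j+1)^rG(y)-j^r\kappa_f(y)}\Big).
\end{align*}
The product converges, since $\theta G(y)<\kappa_f(y)$ and $(j+1)^r/j^r\to1$. In the perishable problem we may take $B=1$, and only $\theta<\theta_f^1$ is needed.

As for the mean, at most $J=O(T^{1/(r+1)})$ cycles begin by period $T$. By~(\ref{layers}),~(\ref{chernoff}), and Pinsker's inequality,
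\[\EE_f[G(q_j)]\leq(h+b)\bar d\cdot\max_{\delta\geq0}\delta e^{-2j^r\delta^2}\leq(h+b)\bar d\cdot j^{-r/2}.\]
Sampling phases thus contribute $O(J^{r/2+1})$. The clearance phase of cycle $j+1$ is empty unless $q_{j-1}\geq1$. As in \cite{KYZ15}, Markov's inequality applied to~(\ref{quantile}) bounds the chance of this by $\gamma/\bb$. The phase then lasts at most $\bar d/\gamma$ periods on average. So clearance phases contribute $O(J)$, uniformly in $f$. The total is $O(T^{(r+2)/(2r+2)})$.\qed

\section{Proofs of Section~\ref{universal}}\label{appB}

\noindent{\bf Proof of Proposition~\ref{univ-low}: }Let $\delta=2x/((h+b)T)$, which is at most $(\beta\wedge\bb)/2$ by~(\ref{range}). Let $f_\pm$ be the distributions on $\{0,1\}$ with $f_\pm(0)=\beta\pm\delta$, and let $B$ be the event that $y_t\geq1$ in at least half of the $T$ periods. By~(\ref{layers}), $X_{f_+}^T\geq x$ on $B$ and $X_{f_-}^T\geq x$ on $B^c$. Bounding relative entropy by the chi-square divergence gives
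\[T\cdot\KL(f_-\|f_+)\leq\frac{4\delta^2T}{(\beta+\delta)(\bb-\delta)}\leq\frac{8\delta^2T}{\beta\bb}=\frac{32x^2}{hbT}.\]
The first term of the bound now follows from~(\ref{info}).

For the second term, let $f$ be Bernoulli with mean $\gamma=\bb hk/(2x)\leq\bb/2$. Then $y_f^*=0$, and $G(y)\geq(h+b)(\bb-\gamma)\geq h/2$ for all $y\geq1$. Put $m=\lceil2x/h\rceil$. By~(\ref{range}), $k+m\leq4x/h\leq T$.

With probability $\pi_k(\y)$, the seed is such that the policy, when fed only ones, has $y_{j+1}\geq1$ for some $j\leq k$. Fix such a seed and its smallest $j$. Suppose the first $j$ demands are 1 and the next $m-1$ are 0. By~(\ref{carry}), $y_t\geq1$ for $t=j+1,\ldots,j+m$, and hence $X^T\geq x$. Since $\gamma\leq1/2$, this demand pattern has chance at least
\[\gamma^k(1-\gamma)^{m-1}\geq\gamma^ke^{-4\gamma x/h}\geq(\gamma/e^2)^k.\]

Finally, $T\geq k+1$ gives $R_{e_1}^T(\y)\geq(1-\pi_k(\y))(k+1)b$, which proves the last claim.\qed

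\noindent{\bf Proof of Proposition~\ref{univ-up}: }Let $u=x/((h+b)\bar d)$. We may assume $u\geq4k/\bb$, since otherwise $(Ck/x)^k\geq1$ for a large enough $C$. Levels never exceed $\bar d$. So by~(\ref{layers}), $X^T\geq x$ requires some $d<\bar d$ with $\delta\equiv|F(d)-\beta|>0$ at which the policy errs in at least $m\equiv u/\delta$ periods. Fix $d$. This event is impossible unless $m\leq T$, in which case
\begin{equation}\label{mu}
m\geq\delta^2m=u^2/m\geq u^2/T.
\end{equation}
It suffices to bound the chance that $y_t$ errs at $d$ for some $t\geq m$. Note that $m\geq u\geq4k/\bb\geq4$.

Suppose $F(d)<\beta$. Then $z_t\leq y_t\leq d$, and $n=t-1$ satisfies $n\geq m/2\geq k/\bb$. By~(\ref{conf}), the first $n$ demands are misleading at $d$. By~(\ref{chernoff}) and Pinsker's inequality, the chance of this is at most $e^{-\delta^2m}$.

Suppose instead $F(d)>\beta$, and let $p=1-F(d)$. By~(\ref{maxform}), there is an $n<t$ with $z_{n+1}>d$ and $S_{t-1}-S_n<\bar d$. The chance that $z_{n+1}>d$ for some $n\geq m/2$ is again at most $e^{-\delta^2m}$. If $n<m/2$, then $t-1-n\geq m/4$, and so the $\lceil m/4\rceil$ demands after period $n$ sum to less than $\bar d$. For each fixed $n$, this last event is independent of $z_{n+1}$. Since $\EE_f[2^{-D_1}]\leq1-p/2$, Markov's inequality bounds its chance by $2^{\bar d}e^{-pm/8}$. The case $n<m/2$ therefore has chance at most $2^{\bar d}W$, where
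\[W\equiv e^{-pm/8}\sum_{n<m/2}\PP_f[z_{n+1}>d].\]

Let $A=2^{1/\bb}$. If $p\geq1/(2A)$, then
\[W\leq me^{-pm/8}\leq32A\cdot e^{-m/(32A)}.\]
If $p<1/(2A)$, then~(\ref{conf}) and $\PP_f[N_n(d)=j]\leq2^np^j$ give
\[\sum_{n\geq0}\PP_f[z_{n+1}>d]\leq\sum_{j\geq k}\ \sum_{n<j/\bb}2^np^j\leq2\sum_{j\geq k}(Ap)^j\leq4(Ap)^k.\]
Because $(pm/(8k))^k\leq e^{pm/8}$, it follows that $W\leq4(8Ak/m)^k\leq4(8Ak/u)^k$. Summing over $d<\bar d$ and using~(\ref{mu}) proves the first claim.

For $\hat\y$ and $u\geq2$, an error at some $t\geq m$ requires a misleading sample of size at least $m/2$. The bound is then $\bar d\cdot e^{-u^2/T}$. A larger $C$ covers $u<2$.\qed

\noindent{\bf Proof of Theorem~\ref{thm-univ}: }The upper bound is Proposition~\ref{univ-up}. The lower bound follows from Proposition~\ref{univ-low}, since a maximum of two terms is at least their average and $2(k+1)\leq4^k$. If a horizon-free policy had $\pi_k(\y)=0$ for all $k$, we would have $R_{e_1}^T(\y)=bT$. So some $\pi_k(\y)$ is positive, and Proposition~\ref{univ-low} gives the last claim.\qed

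\section{Proofs of Section~\ref{unbounded}}\label{appC}

Let $H(y)=ay$ for type E and $H(y)=y\ln y$ for type P. In both cases, $-\ln f(d)$ and $-\ln(1-F(d))$ are asymptotic to $H(d)$. For a sequence of demands $D_1',D_2',\ldots$ with partial sums $S_n'$, any $\lambda>0$, and any positive integer $m$, we will use the identity
\begin{equation}\label{area}
\sum_{n=0}^{m-1}(Y-S_n')=m\Big(Y-\frac{V_m}\lambda\Big),\qquad V_m\equiv\sum_{i=1}^mu_iD_i',\qquad u_i\equiv\lambda\Big(1-\frac im\Big).
\end{equation}

\noindent{\bf Proof of Proposition~\ref{unb-low}: }We first show how a high stock level turns into regret. Let $v\geq1$. Suppose that along a sequence of real numbers $Y\to\infty$, there are periods $t=t(Y)$ with
\begin{equation}\label{reach}
\ln\PP_f[y_t\geq Y]\geq-(1+o(1))\cdot vH(Y).
\end{equation}
We claim that there are numbers $x_Y$, asymptotic to a positive multiple of $YH(Y)$, with
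\begin{equation}\label{drain}
\ln\PP_f[X^\infty\geq x_Y]\geq-(1+o(1))\cdot I_v(x_Y).
\end{equation}
Let $D_i'=D_{t+i-1}$. These demands are independent of $y_t$. When $y_t\geq Y$,~(\ref{carry}) gives $y_{t+n}\geq Y-S_n'$. So by~(\ref{linear}), for any $m$,
\begin{equation}\label{xlow}
X^\infty\geq h\sum_{n=0}^{m-1}(Y-S_n')-m(h\mu+Q_f^*).
\end{equation}

For type P, take $m=\lceil vH(Y)/\mu\rceil$. With chance $e^{-\mu m}$, the demands $D_1',\ldots,D_m'$ all vanish. The right side of~(\ref{xlow}) is then $x_Y=(1+o(1))\cdot hvY^2\ln Y/\mu$. As $I_v(x_Y)=(2+o(1))\cdot vH(Y)$, we obtain~(\ref{drain}).

For type E, take $\lambda=av$ and $m=\lceil\lambda Y/\Lambda(\lambda)\rceil$, and write $K=K(\lambda)$. Tilt the law of $D_1',\ldots,D_m'$ by the density $\exp(-V_m+\sum_i\Lambda(u_i))$. Under the tilted law the $D_i'$ are independent, with means $\Lambda'(u_i)$ and variances at most $\EE_f[D_1^2]\cdot e^{\Lambda(\lambda)}$. Riemann sums and integration by parts give
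\[\sum_{i=1}^m\Lambda(u_i)=\frac{mK}\lambda+o(m),\qquad\bar V\equiv\sum_{i=1}^mu_i\Lambda'(u_i)=\lambda Y-\frac{mK}\lambda+o(m).\]
By Chebyshev's inequality, the event $|V_m-\bar V|\leq m^{2/3}$ has tilted probability tending to 1. Its original probability is thus at least $\exp(\lambda Y-2mK/\lambda-o(m))$. On this event,~(\ref{area}) shows that the right side of~(\ref{xlow}) is at least some $x_Y=(1-o(1))\cdot hm^2K/\lambda^2$. Since $vH(Y)=\lambda Y$ and $I_v(x_Y)=(1-o(1))\cdot2mK/\lambda$, we again obtain~(\ref{drain}).

If the ratios of consecutive $Y$'s tend to 1, so do those of the $x_Y$'s. Monotonicity of the tail then extends~(\ref{drain}) to all $x\to\infty$.

It remains to establish~(\ref{reach}). Fix $v>w$. Let $\pi_M$ be the chance under $e_M$ that $y_{j+1}\geq jM/v$ for some integer $j$ with $1\leq j<v$. Since $G_{e_M}(y)\geq b(M-y)^+$,
\[\frac{R_{e_M}^\infty(\y)}{bM}\geq\EE\Big[\Big(1-\frac{y_1}M\Big)^+\Big]+(1-\pi_M)(\phi(v)-1).\]
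The law of $y_1$ does not depend on $M$, so the expectation tends to 1. From $\rho(\y)\leq\phi(w)$, we get
\[\limsup_{M\to\infty}(1-\pi_M)\leq\frac{\phi(w)-1}{\phi(v)-1}<1.\]
Hence there is a $\pi>0$ such that every large $M$ has an integer $j=j(M)\in[1,v)$ with $\PP_{e_M}[y_{j+1}\geq jM/v]\geq\pi$. Under $f$,
\[\PP_f[y_{j+1}\geq jM/v]\geq\pi f(M)^j=\exp(-(1+o(1))\cdot jH(M)).\]
With $Y=jM/v$, we have $jH(M)=(1+o(1))\cdot vH(Y)$, which is~(\ref{reach}). With $Y=M/v$, we have $jH(M)\leq(1+o(1))\cdot v^2H(Y)$. This is~(\ref{reach}) with $v^2$ in place of $v$, along a sequence whose consecutive ratios tend to 1. The ratio $I_v/I_w$ does not depend on $x$ and tends to 1 as $v\downarrow w$, and likewise for $I_{v^2}/I_{w^2}$. Both inequalities follow.

For $\y^{{\rm ramp},w}$, we have $y_2=\lceil D_1/w\rceil$. So~(\ref{reach}) holds with $v=w$ along $Y=M/w$, $M=1,2,\ldots$, which proves the last claim.\qed

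For $\y^{{\rm conf},k}$, we have $\PP_f[y_{k+1}\geq M]\geq f(M)^k$. This is~(\ref{reach}) with $v=k$, so its rate is at most $I_k$.

\medskip\noindent{\bf Proof of Proposition~\ref{unb-up}: }Fix $\epsilon\in(0,1/2)$, write $I=I_w(x)$, and let $x$ be large. Put $d_0=\min\{d\,|\,F(d)>\beta\}$, so that $G$ vanishes on $[y^*,d_0]$. For a constant $A$ and a constant positive integer $n_0$ to be chosen, let
\[n_1=\lceil AI\rceil,\qquad\bar y=\lfloor\epsilon x/(3hn_1)\rfloor.\]
Consider three events:

\medskip
\indent(i) $y^*\leq\hat y_{n+1}\leq d_0$ for all $n\geq n_1$;

\indent(ii) both $S_{n_1}$ and $S_{2n_1}-S_{n_1}$ are at least $\mu n_1/2$;

\indent(iii) $\hat y_{n+1}\leq\bar y$ for all $n\geq n_0$.
\medskip

By~(\ref{chernoff}) and Chernoff's bound, each of (i) and (ii) fails with chance at most $2e^{-cn_1}$, where $c>0$ depends only on $f$ and $\beta$. Choose $A\geq1/c$. Since $x/I^2$ is bounded, we can also take $A$ large enough that $\bar y\leq\mu n_1/2$.

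Now $\bar y$ is of order $\sqrt x$ for type E and of order $\sqrt{x/\ln x}$ for type P. In both cases $H(\bar y)$ is of order $I$. Also,
\[\KL(\beta\|F(\bar y))\geq\bb\ln\frac1{1-F(\bar y)}-\ln2=(\bb+o(1))\cdot H(\bar y).\]
So by~(\ref{chernoff}), a large enough constant $n_0$ makes (iii) fail with chance at most $e^{-I}$. All three events then hold outside a set of probability $5e^{-I}$.

Let $Z=\lceil S_{n_0}/w\rceil$. Let $D_i'=D_{n_0+i}$, a sequence independent of $Z$. Define $y_t'=Z$ for $t\leq n_0$ and $y_t'=(Z-S_{t-1-n_0}')^+$ for $t>n_0$. By~(\ref{ramp}), the terms of~(\ref{maxform}) with $n<n_0$ are at most $y_t'$. Suppose (i) to (iii) hold.

For $t\leq2n_1$, (iii) gives $y_t\leq y_t'\vee\bar y$. By~(\ref{linear}), $G(y_t)\leq hy_t'+h\bar y+by^*$.

For $t>2n_1$, the terms of~(\ref{maxform}) with $n_0\leq n<n_1$ are at most $\bar y-(S_{2n_1}-S_{n_1})\leq0$. Those with $n\geq n_1$ are at most $d_0$. In addition $z_t\geq y^*$, by (i) and $S_{t-1}/w\geq\mu n_1/(2w)\geq y^*$. Hence $y^*\leq y_t\leq y_t'\vee d_0$, and $G(y_t)\leq hy_t'$.

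Summing over $t$ and using $n_1=o(x)$, we find
\[X^\infty\leq\epsilon x+hn_0Z+hU,\qquad U\equiv\sum_{n\geq0}(Z-S_n')^+.\]
With $\xi=(1-2\epsilon)x/h$, it follows that
\begin{equation}\label{three}
\PP_f[X^\infty\geq x]\leq5e^{-I}+\PP_f[Z\geq\epsilon x/(hn_0)]+\PP_f[U\geq\xi].
\end{equation}

Take any $\lambda>0$ and write $K=K(\lambda)$. The positive terms of $U$ form a finite initial segment almost surely. So by~(\ref{area}), $U\geq\xi$ implies $\lambda Z-V_m\geq\lambda\xi/m$ for some $m\geq1$. As $\Lambda$ is increasing with $\Lambda(0)=0$, we have $\sum_i\Lambda(u_i)\geq mK/\lambda-\Lambda(\lambda)$. Markov's inequality and a union bound give
\begin{equation}\label{utail}\begin{aligned}
\PP_f[U\geq\xi]&\leq\EE_f[e^{\lambda Z}]\cdot e^{\Lambda(\lambda)}\sum_{m\geq1}\exp\Big(-\frac{\lambda\xi}m-\frac{mK}\lambda\Big)\\
&\leq\EE_f[e^{\lambda Z}]\cdot e^{\Lambda(\lambda)}\cdot\frac\lambda{\epsilon K}\cdot\exp\big(-2\sqrt{(1-\epsilon)\xi K}\big).
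\end{aligned}\end{equation}
The last step uses $\lambda\xi/m+(1-\epsilon)mK/\lambda\geq2\sqrt{(1-\epsilon)\xi K}$ and sums the remaining geometric series. Note also that $\EE_f[e^{\lambda Z}]\leq e^\lambda(\EE_f[e^{\lambda D_1/w}])^{n_0}$.

For type E, take $\lambda=(1-\epsilon)aw$. The factors before the last exponential in~(\ref{utail}) are then finite constants. For type P, take $\lambda=(w/2)\ln x$. Then $\EE_f[e^{\lambda D_1/w}]\leq e^{\mu\sqrt x}$, $\Lambda(\lambda)\leq\mu$, and $K=(1+o(1))\mu\lambda$, so those factors amount to $e^{O(\sqrt x)}=e^{o(I)}$. In both cases, the middle term of~(\ref{three}) is at most $\EE_f[e^{\lambda Z}]\cdot e^{-\lambda\epsilon x/(hn_0)}\leq e^{-I}$. In both cases too, $2\sqrt{(1-\epsilon)\xi K}/I$ tends to 1 as first $x\to\infty$ and then $\epsilon\to0$. This proves the first claim.

For the perishable problem, let $L$ be the last $n$ with $\hat y_{n+1}\notin[y^*,d_0]$, or 0 if there is none. By~(\ref{chernoff}), $L$ has an exponential tail. By~(\ref{quantile}), for each $d$, at most $N_L(d)/\bb$ indices $n\leq L$ have $\hat y_{n+1}>d$. Summing over $d$ gives $\sum_{n\leq L}\hat y_{n+1}\leq S_L/\bb$. So by~(\ref{linear}),
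\[X_f^\infty(\hat\y)\leq by^*(L+1)+(h+b)S_L.\]
For small $\eta>0$ and large $x$, we conclude that
\[\PP_f[X_f^\infty(\hat\y)\geq x]\leq\PP_f[L>\eta x]+\PP_f\Big[S_{\lfloor\eta x\rfloor}\geq\frac x{2(h+b)}\Big].\]
Demand has a finite exponential moment, so both terms decay exponentially in $x$ once $\eta$ is small enough.\qed

\end{document}
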